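# Optimal Communication for Learning Bayesian Networks from a Distributed Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data arrives at many sites, keeping a central model up to date costs communication. We study this cost for the maximum likelihood estimate (MLE) of a Bayesian network with known structure, with $k$ sites, $m$ observations, relative error $\epsilon$ and failure probability $\delta$. If the conditional probability tables have sizes $w_1,\dots,w_n$, the algorithm of Zhang, Tirthapura and Cormode sends $O(\Gamma\sqrt k\,\epsilon^{-1}\log(1/\delta)\log m)$ messages, where $\Gamma=(\sum_i w_i^{2/3})^{3/2}$.

For $k\le1/\epsilon^2$, we reduce this to $O(N\sqrt{k\log(1/\delta)}\,\epsilon^{-1}\log m)$ messages, where $N=\sum_i w_i$ can be smaller than $\Gamma$ by a factor of $\sqrt n$. The total number of bits falls as well. We prove that, on long streams, the message cost of our algorithm is optimal for every network and every failure probability. For tables of bounded size, its bit cost is also optimal up to a constant factor.

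## 1. Introduction

Sensor networks and monitoring systems produce data at many locations, while the model trained on that data is queried at one. For a Bayesian network with a given graph, training amounts to counting: every parameter of the MLE is a ratio of two frequencies. The difficulty is that each frequency is spread over $k$ sites and keeps changing. Moreover, the probability of an assignment is a product of $n$ parameters, so small errors accumulate.

Zhang, Tirthapura and Cormode [1] posed this problem in the continuous distributed monitoring model. They run one approximate distributed counter per frequency and optimize the accuracies of the counters. Their main result [1, Theorem 2] is the algorithm NonUniform, which sends

$$O\Big(\Gamma\cdot\frac{\sqrt k}{\epsilon}\cdot\log\frac1\delta\cdot\log m\Big)\tag{1}$$

messages, each carrying a counter value of $O(\log m)$ bits. They give no lower bound.

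Write $L=\ln(1/\delta)$ and $w=\max_i w_i$, and let $d$ be the largest number of parents of a variable. In this overview we assume $k\le 1/\epsilon^2$. The lower bounds also assume $\epsilon\le1/20$ and that $m$ is at least a fixed polynomial in $Nk/\epsilon$.

**Contributions.** We give an algorithm, Batched, that improves on (1), together with lower bounds.

— Batched sends $O(N\sqrt{k\min(L,k)}\,\epsilon^{-1}\log m)$ messages. Their total length is $O(\Gamma\log w\,\sqrt{k\min(L,kn)}\,\epsilon^{-1}\log m)$ bits (Theorem 1). If messages are limited to $O(\log m)$ bits, as in [1], the factor $\Gamma L\log m$ in (1) becomes $(N\log m+\Gamma\log w)\sqrt L$.

— The message bound is optimal up to an absolute constant, for every network and every $\delta\le1/4$, even against messages of unlimited length (Theorem 2).

— The bit bound is optimal up to a constant for bounded $w$, again for every $\delta\le 1/4$. For arbitrary networks and $L=O(k)$, it is optimal up to a factor $O((d+1)^4\log w)$, which is polylogarithmic in $w$ (Theorem 3).

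— These results concern the guarantee proved in [1], under which each query is answered accurately with probability $1-\delta$. For bounded $w$, we also determine the bit cost of being accurate on all assignments at once (Theorem 4).

The table gives the costs for bounded $w$ and constant $\delta$, omitting the common factor $\sqrt k\,\epsilon^{-1}\log m$.

| | Messages | Bits |
|---|---|---|
| NonUniform [1], each query | $O(n^{3/2})$ | $O(n^{3/2}\log m)$ |
| This paper, each query | $\Theta(n)$ | $\Theta(n^{3/2})$ |
| This paper, all assignments at once | $O(n\sqrt{\min(n,k)})$ | $\Theta(n^2)$ |

The algorithm treats the counters at a site jointly. A site delays its updates until many can be encoded together, and in the meantime it represents them by a small random sample. Older updates are sampled more densely, at rates for which both the variances and the encoding costs form geometric series. The lower bounds slightly bias the input toward a random query. An accurate algorithm must detect this bias, and we show that a short transcript cannot.

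## 2. Prior and Related Work

The closest work is [1], and we know of no later improvement of (1). We keep its allocation of error in proportion to $w_i^{1/3}$.

Deterministic distributed counting was studied by Keralapura et al. [2] and Cormode et al. [3]. Section 4.1 uses their thresholding technique. Huang et al. [4] showed that one counter costs $\Theta(\sqrt k\,\epsilon^{-1}\log m)$ messages for constant $\delta$. Our hard streams adapt their geometrically growing rounds, and our hierarchy of blocks is related to their rank-tracking algorithm. Xiong et al. [5] use a random threshold in each block of a site's stream, as we do, and their bound for a single counter already has a square-root dependence on $\log(1/\delta)$. Cohen et al. [6] give a robust counter with short messages. Substituting these counters into [1] leaves the factor $\Gamma$ in the message count, and every message must still name its counter. Tight bounds are also known for tracking norms of the frequency vector [7, 8], a problem that does not require relative accuracy on rare events.

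Our lower bounds follow the information-theoretic direct-sum method [9], which was applied to distributed monitoring in [7] and to distributed estimation in [10]. Lemma 6 is an entropic form of Borell's reverse hypercontractive inequality [11], with a separate noise rate for each coordinate. We prove it directly. Liu et al. [12] and Sahasranand and Tyagi [13] have used reverse hypercontractivity for lower bounds on testing under communication constraints.

## 3. Preliminaries

Let $X_1,\dots,X_n$ be the variables of a Bayesian network in topological order. Variable $X_i$ takes values in $\{0,\dots,J_i-1\}$, where $J_i\ge2$, and its parents have $K_i$ joint values. Put

$$w_i=J_iK_i,\qquad N=\sum_i w_i,\qquad \Gamma=\Big(\sum_i w_i^{2/3}\Big)^{3/2}.$$

This $\Gamma$ is within a factor of two of the one in [1]. We have $N\le\Gamma\le\sqrt n\,N$ and $d\le\log_2 w$. Since $\ln y\le3y^{1/3}$,

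$$N\ln N=\sum_i w_i\ln w_i+\sum_i w_i\ln\frac N{w_i}\le N\ln w+3N^{1/3}\Gamma^{2/3}=O(\Gamma\log w).\tag{2}$$

**The MLE.** A *cell* of table $i$ is a triple $c=(i,a,u)$, where $a$ is a value of $X_i$ and $u$ is a value of its parents. Cells with the same $i$ and $u$ form a *row*. Let $F_c$ be the number of observations so far that agree with $c$. If $u_i$ is the restriction of $x$ to the parents of $X_i$, the MLE is [14, Section 17.2]

$$\hat P(x)=\prod_{i=1}^n\frac{F_{(i,x_i,u_i)}}{\sum_a F_{(i,a,u_i)}}.\tag{3}$$

A row with no observations is given the uniform distribution.

**The model.** We use the model of [4]. Each site has a two-way channel to the coordinator, and a broadcast costs $k$ messages. Every message has at least one bit. There are no clocks: a party acts only when it receives an observation or a message. The messages triggered by one observation form an *exchange*. They are delivered in the order sent, before the next observation arrives. The stream is fixed in advance, and the coordinator answers queries without communicating.

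**The objective.** Throughout, $0<\epsilon<1$, $0<\delta\le1/4$ and $m\ge2$.

**Definition 1.** An algorithm *$(\epsilon,\delta)$-tracks the MLE* if, for every stream, time and assignment $x$, its answer $\tilde P(x)$ satisfies
$$e^{-\epsilon}\hat P(x)\le\tilde P(x)\le e^{\epsilon}\hat P(x)$$
with probability at least $1-\delta$. It does so *simultaneously* if, for every stream and time, with probability at least $1-\delta$ this holds for all $x$.

The proofs in [1] fix $x$, and so address the first guarantee. The wording of [1, Definition 2] suggests the second, which we treat in Section 6.2.

**Fact 1 (bounded differences [15]).** Suppose that a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable changes. Then each of $\Pr[f-\mathbb Ef\ge t]$ and $\Pr[f-\mathbb Ef\le -t]$ is at most $\exp(-2t^2/\sum_i c_i^2)$.

**Fact 2 (Paley–Zygmund).** If $Y\ge0$ and $0<\gamma<1$, then $\Pr[Y\ge\gamma\,\mathbb EY]\ge(1-\gamma)^2(\mathbb EY)^2/\mathbb EY^2$.

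## 4. Tracking the MLE with Batched Updates

The algorithm has three layers. The first keeps a rough scale for every count. The second encodes each site's increments in few bits. The third delivers those bits in few messages. The parameters are

$$L_1=\min(L,k),\qquad L_2=\min(L,kn),\qquad \eta_1=\frac{\epsilon}{1000\sqrt{kL_1}},\qquad \eta_2=\frac{\epsilon}{1000\sqrt{kL_2}}.$$

An observation is processed as $n$ successive increments, one in each table.

### 4.1 Rough Counts

The first increment of a cell is reported to the coordinator and broadcast. It takes no further part in the algorithm. The later increments of the cell are divided into *phases* with *scales* $1,2,4,\dots$

In a phase of scale $s$, each site signals the coordinator after every $\tau=\lceil s/k\rceil$ of its increments to the cell in that phase. After $\lceil s/\tau\rceil\le k$ signals, the coordinator broadcasts that the phase has ended, and the next one begins. A phase is *live* until it ends. An increment in a phase of scale $s$ has *mass* $1/s$.

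**Lemma 1.** The phases are determined by the stream. Each has total mass less than $2$ and costs $O(k)$ messages of $O(\log N)$ bits. At any time, the scales of the phases that cell $c$ has begun are each at most $F_c$, and they sum to at most $2F_c$. In particular, a cell has at most $1+\log_2m$ phases.

*Proof.* A completed phase of scale $s$ has at least $s$ increments. It has at most $(s+\tau-1)+(k-1)(\tau-1)<2s$, since the last site to signal has no unreported increments. An unfinished phase has fewer than $s+k(\tau-1)<2s$. When the phase of scale $2^r$ begins, $F_c\ge1+\sum_{r'<r}2^{r'}=2^r$. The claims follow. ∎

### 4.2 Encoding the Increments at a Site

*Class* $h$ consists of the $n_h$ tables with $\lceil\log_2w_i\rceil=h$. Put $\nu_h=\eta_2(2^h/\Gamma)^{1/3}$. Then

$$\sum_h n_h\nu_h^2\le2\eta_2^2,\qquad \sum_h\ \sum_{i\text{ in class }h}\frac{w_i}{\nu_h}\le\frac\Gamma{\eta_2}.\tag{4}$$

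Each site runs one encoder for each nonempty class. Fix a site and a class $h$. Let $Q=8^R$, with $R\geq 0$, be the least power of $8$ that is at least $n_h$.

The encoder lays its increments end to end on a *tape*. An increment in a phase $p$ of scale $s_p$ occupies length $1/(\nu_hs_p)$ and has label $p$. A phase belongs to one cell, so the label identifies the cell. Let $\lambda_p(t)$ be the length labelled $p$ in $[0,t)$. This length represents $\nu_hs_p\lambda_p(t)$ increments.

For $0\le r\le R$, cut the tape into *level-$r$ blocks* of length $Q/4^r$. Cut each level-$r$ block into $Q/8^r$ *strata* of length $2^r$. A level-$R$ block is thus a single stratum.

All random choices below are independent. For each phase, the encoder draws $U_p$ uniformly from $[0,1)$ and sets $\rho_p(t)=\lfloor\lambda_p(t)+U_p\rfloor$. Then $\mathbb E\rho_p(t)=\lambda_p(t)$. As the tape grows, the encoder writes four kinds of *record*.

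1. **Checkpoint.** When a level-$0$ block $[t-Q,t)$ is completed, write the multiset that contains the cell of each live phase $p$ with multiplicity $\rho_p(t)-\rho_p(t-Q)$.
2. **Sample.** When a block of level $r\ge1$ is completed, choose a uniform point in each of its strata. Write the multiset of cells at those points whose labels are live.
3. **Preview.** Choose in advance a uniform point in each level-$R$ block. When the tape passes this point, write the cell there.
4. **Closing.** When a phase $p$ of a cell in the class ends, write the cell, followed by the final value of $\rho_p$ in unary.

Each record has a header giving its kind, class and level, the last two in unary. Empty multisets are written too. A decoder can therefore count the completed blocks. By counting closing records, it can also assign each cell name to the correct phase.

**Decoding.** Suppose the tape has length $t$, and let $t_0$ be the largest multiple of $Q$ with $t_0\le t$. The interval $[t_0,t)$ splits greedily into at most three completed blocks of each level $1,\dots,R$, followed by an initial part of one level-$R$ block. The decoder uses the samples of these completed blocks. It also uses the preview of the last block, if that has been written.

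For a phase that has ended, let $\tilde\lambda_p$ be the value in its closing record. For a live phase, let

$$\tilde\lambda_p=\rho_p(t_0)+\sum_{\text{used points labelled }p}(\text{length of the point's stratum}).$$

The checkpoints give $\rho_p(t_0)$ by telescoping. A live phase has been live since it began, so none of its points was omitted from a record.

The *width* of a bounded random variable is the length of the smallest interval containing its range.

**Lemma 2.** Fix a moment at which the tape has length $t$, and reals $g_p$ with $|g_p|\le1$ and $\sum_p|g_p|\le2n_h$. Then $\sum_pg_p(\tilde\lambda_p-\lambda_p(t))$ is a sum of independent variables of mean zero. Their widths sum to at most $18n_h$, and their squared widths sum to at most $130n_h$.

*Proof.* The tape, its decomposition and the set of live phases are not random. Each $U_p$ contributes one rounding error, of mean zero and width at most $|g_p|$.

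Now consider a stratum $I$ of a used block, including the last block. Its point contributes $|I|g_p$ if it lies before $t$ and has a live label $p$, and contributes $0$ otherwise. The mean is the sum, over live $p$, of $g_p$ times the length labelled $p$ in $I\cap[0,t)$. Subtracting this mean gives the error term for $I$, which has width at most $2|I|$.

These strata are disjoint and lie in one level-$0$ block. Hence the widths sum to at most $2n_h+2Q\le18n_h$. The squared widths sum to at most

$$2n_h+\sum_{r=1}^R3\cdot\frac Q{8^r}\cdot4\cdot4^r+4\cdot4^R\le2n_h+16Q\le130n_h.\qquad∎$$

**Lemma 3.** The records of all encoders at all sites have total length $O\big((\Gamma\log w/\eta_2+kN\log N)\log m\big)$ bits.

*Proof.* Class $h$ has at most $Q2^h$ cells. For level $r$, fix a partition of them into $Q/8^r$ buckets of at most $2^{h+3r}$ cells. To write a multiset, go through the buckets in order. For each, give the number of elements in unary, and then each element in $h+3r$ bits. A multiset of size $v$ takes $Q/8^r+v(1+h+3r)$ bits.

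A level-$r$ sample has $v\le Q/8^r$ and is written once per length $Q/4^r$. With its header, it costs $O((h+r)2^{-r})$ bits per unit of tape. The sum over $r$ is $O(h)$. Previews cost $O((h+R)2^{-R})=O(h)$ bits per unit of tape, plus $O(\log N)$ bits for the last block of a nonempty tape.

The sizes of the checkpoints sum to at most $\sum_p(\lambda_p+1)$, where $\lambda_p$ is the final length labelled $p$. The same holds for the values in closing records. So an encoder writes $O(h)$ bits per unit of tape, plus $O(\log N)$ bits per phase of its class.

By Lemma 1, table $i$ has $O(w_i\log m)$ phases. Each occupies length less than $2/\nu_h$ on the tapes of all sites together. Now apply (4) and $h=O(\log w)$. ∎

### 4.3 The Batched Algorithm

Each site keeps the records of all its encoders in one buffer. It divides its increments, over all classes, into *batches*. At the start of a batch, it sets the batch mass to $0$ and draws $U$ uniformly from $[0,\eta_1)$.

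**Update**, for an increment to cell $c$ at scale $s$:

1. Pass the increment to its encoder, and add $1/s$ to the batch mass.
2. If the batch mass now exceeds $U$ for the first time, send $c$. The coordinator stores a *provisional count* of $\eta_1s$ for $c$.
3. If the batch mass is at least $\eta_1$, send the buffer, even if it is empty. Clear the buffer and start a new batch. The coordinator discards this site's provisional count.
4. Perform the signalling of Section 4.1.

**Query.** The coordinator knows which cells are empty, and sets $\tilde F_c=0$ for them. For every other cell $c$, of class $h$, it decodes the records it has received and sets

$$\tilde F_c=1+\sum_{\text{sites}}\ \sum_{\text{phases }p\text{ of }c}\nu_hs_p\tilde\lambda_p+(\text{provisional counts for }c).$$

It answers by (3), with $\tilde F$ in place of $F$. Since $\tilde F\ge0$, the model $\tilde P$ is a probability distribution that factorizes over the given network.

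**Lemma 4.** Fix a time, and reals $\xi_c$ for the nonempty cells such that $\sum_{c\text{ in table }i}|\xi_c|\le1$ for every $i$. Then

$$\Pr\Big[\Big|\sum_c\xi_c\frac{\tilde F_c-F_c}{F_c}\Big|>\frac\epsilon{10}\Big]\le\frac\delta{100}.$$

*Proof.* Batch boundaries are determined by the stream. Split the sum as $E_1+E_2$, where $E_1$ is the error on the open batches and $E_2$ is the error on the closed ones.

An open batch has mass less than $\eta_1$. So each of its increments, of scale $s$, is sent with probability $1/(s\eta_1)$, and the provisional counts are unbiased. Since $s\le F_c$, the error $E_1$ is a sum of $k$ independent variables of mean zero and width at most $2\eta_1$. If $L>k$, then $|E_1|\le2k\eta_1<\epsilon/20$ always. Otherwise, Fact 1 gives $\Pr[|E_1|>\epsilon/20]\le2e^{-1250L}$.

For $E_2$, apply Lemma 2 to each encoder at the moment its site last sent the buffer. For a phase $p$ of cell $c$, take $g_p=\xi_cs_p/F_c$, where $F_c$ is the current count. Lemma 1 gives the hypotheses on $g_p$. The encoder contributes $\nu_h\sum_pg_p(\tilde\lambda_p-\lambda_p(t))$ to $E_2$.

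Thus $E_2$ is a sum of independent variables of mean zero. By (4) and Cauchy–Schwarz, their widths sum to at most $18k\sqrt{2n}\,\eta_2$, and their squared widths sum to at most $260k\eta_2^2$. If $L>kn$, then $|E_2|<\epsilon/20$ always. Otherwise, $\Pr[|E_2|>\epsilon/20]\le2e^{-19L}$.

The total failure probability is at most $4\delta^{19}\le\delta/100$. ∎

**Theorem 1.** For every network and every $k$, Batched $(\epsilon,\delta)$-tracks the MLE. On every run over $m$ observations, it sends

$$O\Big(N\Big(\frac{\sqrt{kL_1}}\epsilon+k\Big)\log m\Big)\text{ messages}\quad\text{and}\quad O\Big(\Big(\Gamma\log w\,\frac{\sqrt{kL_2}}\epsilon+kN\log N\Big)\log m\Big)\text{ bits}.$$

If $k\le1/\epsilon^2$, the second term in each bound can be dropped.

*Proof.* Fix a time and an assignment $x$. Empty rows contribute the same factor to $\tilde P(x)$ and $\hat P(x)$. If $x$ meets an empty cell in a nonempty row, both probabilities are zero. Otherwise, for each table in which the row of $x$ is nonempty, let $\zeta_i$ be the relative error in the count of the cell of $x$. Let $\zeta_i'$ be the relative error in the sum of its row. Then

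$$\ln\frac{\tilde P(x)}{\hat P(x)}=\sum_i\ln(1+\zeta_i)-\sum_i\ln(1+\zeta'_i).$$

Each $\zeta_i'$ is a fixed convex combination of relative errors of cells in table $i$. So Lemma 4 applies to $\sum_i\sigma_i\zeta_i$ and to $\sum_i\sigma_i\zeta_i'$, for every sign vector $\sigma$.

For fixed $\zeta$ and uniform $\sigma$, the sum $\sum_i\sigma_i\zeta_i$ has second moment $\|\zeta\|_2^2$ and fourth moment at most $3\|\zeta\|_2^4$. By Fact 2, its absolute value is at least $\|\zeta\|_2/2$ with probability at least $3/16$. Averaging Lemma 4 over $\sigma$ therefore gives

$$\Pr[\|\zeta\|_2>\epsilon/5]\le\frac{16}3\cdot\frac\delta{100}.$$

Except with probability $2(1+16/3)\delta/100<\delta$, we thus have $|\sum_i\zeta_i|\le\epsilon/10$ and $\|\zeta\|_2\le\epsilon/5$, and the same for $\zeta'$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, the logarithm of the ratio is then at most $2(\epsilon/10+\epsilon^2/25)<\epsilon$ in absolute value.

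By Lemma 1, the rough counts use $O(kN\log m)$ messages, and all increments together have mass $O(N\log m)$. Hence there are $O(N\log m/\eta_1+k)$ batches, each causing at most two messages. Apart from records, every message has $O(\log N)$ bits. The bit bound follows from Lemma 3, equation (2) and $\eta_2\le\eta_1$. The last claim follows from (2) and $k\le\sqrt k/\epsilon$. ∎

**Comparison with NonUniform.** The counters of [1] require $\sqrt k\le1/\nu_i$, where $\nu_i$ is the accuracy that [1] assigns to table $i$. Under this condition, $kN\le\sqrt k\sum_iw_i/\nu_i=O(\Gamma\sqrt k/\epsilon)$. So the additive term in our message bound is within (1) whenever (1) applies.

## 5. Lower Bounds

In this section and in Section 6, lower bounds assume

$$\epsilon\le1/20,\qquad k\le1/\epsilon^2,\qquad m\ge(Nk/\epsilon)^{16}.\tag{5}$$

They bound the expected cost on a worst-case stream of at most $m$ observations. The algorithm may use a shared random string $\omega$, and its answers need not sum to one.

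### 5.1 Hard Streams

For a cell $c=(i,a,u)$, let $y_c$ be the observation with $X_i=a$, with the parents of $X_i$ equal to $u$, and with all other variables $0$. Write $c^0=(i,0,u)$.

Let $a\ne0$ and $m^{-1/2}\le\beta\le1/k$. To *drive $c$ at rate $\beta$*, put

$$G_0=\lceil\sqrt m\rceil,\qquad\Delta_t=\lfloor\beta G_{t-1}\rfloor,\qquad G_t=G_{t-1}+k\Delta_t,\qquad T=\Big\lceil\frac{\ln m}{4k\beta}\Big\rceil.$$

Then perform *steps* $\alpha=(c,t)$ for $t=1,\dots,T$. A step consists of one *slot* for each site $j$, controlled by a bit $Z_{j\alpha}\in\{\pm1\}$. In its slot, the site first receives $\Delta_t$ copies of $y_c$. It then receives $\Delta_t$ copies of $y_c$ if $Z_{j\alpha}=1$, or of $y_{c^0}$ if $Z_{j\alpha}=-1$.

In our streams, the count of $c$ starts at a fixed value in $[G_0,2G_0]$, and nothing else increments it while it is driven. Its count $F_\alpha$ after step $\alpha=(c,t)$ then lies in $[G_t,2G_t]$. Since $\beta G_{t-1}/2\le\Delta_t\le\beta G_{t-1}$ and $G_t\le2G_{t-1}$,

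$$\text{changing }Z_{j\alpha}\text{ from }-1\text{ to }1\text{ raises }\ln F_\alpha\text{ by an amount in }[\beta/8,\beta].\tag{6}$$

Including $G_0$ initial copies of $y_c$, a driven cell uses at most $2G_T\le8m^{3/4}$ observations. By (5), every rate used below lies in $[\epsilon/(kN),1/k]$, and so is admissible.

A hard stream consists of $M$ steps and some fixed stretches of observations, in a fixed arrangement. Under the distribution $P_0$, the bits $Z$ are independent and uniform. The *transcript* $\Pi$ lists the exchanges in each slot and in each fixed stretch. It does not say which observation triggered an exchange.

Given $\omega$, a transcript occurs exactly when every party acts consistently with it. For site $j$, this is a condition on its own bits only. This gives the usual rectangle property:

> Under $P_0$, conditioned on $\omega$, on $\Pi$ and on any fixed collection of the bits, $Z$ is uniform on a set that is a product over the sites.

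Fix a linear order on the steps, not necessarily their order of arrival. Let $Z_{<\alpha}$ denote all bits of the steps before $\alpha$. We measure what the transcript reveals about step $\alpha$ by

$$\kappa_\alpha=\frac1k\sum_j\mathbb E_0\Big[\big(\mathbb E_0[Z_{j\alpha}\mid\omega,\Pi,Z_{<\alpha}]\big)^2\Big].$$

**Lemma 5.** Suppose that all fixed observations precede all steps, and that the average of $\kappa_\alpha$ is $\Omega(1)$. Then the expected number $B$ of bits sent is $\Omega(kM)$.

*Proof.* By Pinsker's inequality, a sign with mean $\mu$ has divergence at least $\mu^2/2$ from uniform. Further conditioning can only increase the mean square of a conditional expectation. The chain rule for mutual information therefore gives

$$k\sum_\alpha\kappa_\alpha\le2I(Z;\Pi\mid\omega)\le2H(\Pi\mid\omega).$$

We may assume $B\le kM/2$. Given $\omega$, the messages during the fixed observations are determined. To describe the rest of $\Pi$, first say which of the $kM$ slots contain a message. The expected number of such slots is at most $B$, so this has entropy at most $kM\,H_2(B/kM)$, where $H_2$ is the binary entropy.

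Next, list the sites' messages in self-delimiting form, with flags marking the end of each site's response and of each slot. This takes $O(B)$ bits in expectation. No site names are needed: an exchange starts at the site that owns the slot, the coordinator can be simulated, and every later message from a site responds to a known delivery.

Hence $H_2(B/kM)+O(B/kM)=\Omega(1)$, which forces $B=\Omega(kM)$. ∎

### 5.2 Accurate Answers Reveal the Input

**Lemma 6.** Let $z$ be any random sign vector, and put $\mu_i=\mathbb E[z_i\mid z_1,\dots,z_{i-1}]$. Let $0\le\theta_i\le1/2$, and let $q$ be an independent uniform sign vector. Then

$$-\mathbb E_q\ln\mathbb E_z\prod_i(1+\theta_iq_iz_i)\le\frac43\sum_i\theta_i^2\,\mathbb E\mu_i^2.$$

*Proof.* Put $\Lambda=\prod_i(1+\theta_iq_iz_i)$ and $\Lambda'=\prod_i(1+\theta_iq_i(z_i-\mu_i))$. Both are positive almost surely. For each $q$, successive conditioning gives $\mathbb E_z\Lambda'=1$. By Jensen's inequality,

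$$-\ln\mathbb E_z\Lambda\le\mathbb E_z[\Lambda'\ln(\Lambda'/\Lambda)].$$

For fixed $z$, the functions $\Lambda'$ and $\Lambda$ are densities of product distributions of $q$. Their coordinate means are $\theta_i(z_i-\mu_i)$ and $\theta_iz_i$. So $\mathbb E_q[\Lambda'\ln(\Lambda'/\Lambda)]$ is a sum of divergences, one for each coordinate. The $i$th is at most the corresponding $\chi^2$ divergence, which is $\theta_i^2\mu_i^2/(1-\theta_i^2)\le\frac43\theta_i^2\mu_i^2$. ∎

**Lemma 7.** Let $A$ be a set of steps of distinct cells. Let $\mathcal R$ be an initial segment of the order that is disjoint from $A$ and contains all previous steps of those cells. Let $\pi$ be a probability vector on $A$, and let $\ln4\le\ell\le L$. Assume the following.

(a) Each $\alpha\in A$ has rate $\beta_\alpha=\epsilon\sqrt{\pi_\alpha/(k\ell)}$, and $\pi_\alpha\ell\le k/400^2$.

(b) For each $A'\subseteq A$, some function of $V=(\omega,\Pi,Z_{\mathcal R})$ estimates $\sum_{\alpha\in A'}\ln F_\alpha$. For every value of $Z$, its error is at most $2\epsilon$ with probability at least $1-\delta$.

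Then $\sum_{\alpha\in A}\pi_\alpha\kappa_\alpha\ge10^{-7}$.

*Proof.* Put $\theta_\alpha=200\sqrt{\pi_\alpha\ell/k}\le1/2$. For $q\in\{\pm1\}^A$, let $P_q$ be the product distribution in which $Z_{j\alpha}$ has mean $\theta_\alpha q_\alpha$ for $\alpha\in A$, and all other bits are uniform. Let $\mathcal D_q$ be the Kullback–Leibler divergence of the law of $V$ under $P_0$ from its law under $P_q$.

We first bound $\mathcal D_q$ from below. Choose a sign $\sigma$ such that $A'=\{\alpha:q_\alpha=\sigma\}$ has $\pi(A')\ge1/2$. Put

$$\phi=\sigma\sum_{\alpha\in A'}\ln F_\alpha,\qquad\phi_0=\mathbb E_0[\phi\mid Z_{\mathcal R}].$$

Passing from $P_0$ to $P_q$ raises $\Pr[Z_{j\alpha}=\sigma]$ by $\theta_\alpha/2$ for each $\alpha\in A'$. Changing the law of one bit at a time and using (6), we get

$$\mathbb E_{P_q}[\phi\mid Z_{\mathcal R}]-\phi_0\ge\sum_{\alpha\in A'}\frac{k\theta_\alpha\beta_\alpha}{16}\ge6\epsilon.$$

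Also, $\sum_\alpha k\beta_\alpha^2=\epsilon^2/\ell$. By (6) and Fact 1, under either distribution, $\phi$ deviates from its conditional mean by $\epsilon$ or more in a given direction with probability at most $e^{-2\ell}$.

Let $E$ be the event that the estimate of $\phi$ is below $\phi_0+3\epsilon$. This event is determined by $V$, and

$$P_0(E)\ge1-\delta-e^{-2\ell}\ge\frac{11}{16},\qquad P_q(E)\le\delta+e^{-2\ell}\le\frac54e^{-\ell}.$$

By data processing, for every $q$,

$$\mathcal D_q\ge\frac{11}{16}\Big(\ell-\ln\frac54\Big)-\ln2\ge\frac\ell{20}.$$

We now bound the average of $\mathcal D_q$ from above. The likelihood ratio of $V$ is the conditional expectation of the likelihood ratio of $Z$. By the rectangle property, it factors over the sites, so

$$\mathcal D_q=-\sum_j\mathbb E_0\ln\mathbb E_0\Big[\prod_{\alpha\in A}(1+\theta_\alpha q_\alpha Z_{j\alpha})\ \Big|\ V\Big].$$

Average over uniform $q$, and apply Lemma 6 for each site and each value of $V$. The conditional mean of $Z_{j\alpha}$ that appears is conditioned on $V$ and on the earlier bits of site $j$ in $A$. All of these are determined by $(\omega,\Pi,Z_{<\alpha})$. Therefore

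$$\frac\ell{20}\le\frac43\sum_{\alpha\in A}\theta_\alpha^2\,k\kappa_\alpha=\frac43\cdot200^2\,\ell\sum_{\alpha\in A}\pi_\alpha\kappa_\alpha.\qquad∎$$

### 5.3 The Number of Messages

**Theorem 2.** Under (5), for every network, an algorithm that $(\epsilon,\delta)$-tracks the MLE sends $\Omega(N\sqrt{kL_1}\,\epsilon^{-1}\log m)$ messages, whatever their length.

*Proof.* There are at least $N/2$ cells $c=(i,a,u)$ with $a\ne0$. Take them one at a time, in increasing order of $i$. For each, insert $G_0$ copies of $y_c$ and then drive $c$. No earlier observation agrees with $c$, because the variables are in topological order. The stream has at most $8Nm^{3/4}\le m$ observations. Order the steps by arrival.

Fix a step $\alpha$ of $c$. Truncate the stream after it, and define $\Pi$ and $\kappa_\alpha$ for the truncated stream. The bits of $\alpha$ affect only values of $X_i$. They change neither the tables before $i$ nor the row sums of table $i$. Every variable after $X_i$ has so far been $0$, and contributes the factor $1$ to $\hat P(y_c)$. Thus $\hat P(y_c)/F_\alpha$ is a positive number determined by $Z_{<\alpha}$. The answer to the query $y_c$ therefore gives $\ln F_\alpha$ within $\epsilon$, with probability at least $1-\delta$.

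By the rectangle property, given $(\omega,\Pi,Z_{<\alpha})$, each $Z_{j\alpha}$ is either determined or uniform. So $k\kappa_\alpha$ is the expected number of determined bits. Suppose site $j$ sends nothing during step $\alpha$, both on $Z$ and on $Z$ with $Z_{j\alpha}$ flipped. Then the two transcripts agree, and the bit is not determined. Hence the probability that it is determined is at most twice the probability that site $j$ sends a message during the step. The step therefore costs at least $k\kappa_\alpha/2$ messages in expectation.

If $k\ge2\cdot400^2$, take $\ell=\min(L,k/400^2)$ and $\beta=\epsilon/\sqrt{k\ell}$. Lemma 7 with $A=\{\alpha\}$ shows that every step costs $\Omega(k)$ messages. Each cell then costs $\Omega(kT)=\Omega(\sqrt{k\ell}\,\epsilon^{-1}\log m)$.

For smaller $k$, run the construction on a single site with $\beta=20\epsilon$. By (6), the two possible values of $\ln F_\alpha$ differ by more than $2\epsilon$. When the bit is not determined, the answer is wrong with conditional probability at least $1/2$. So the bit is determined with probability at least $1-2\delta\ge1/2$. Each cell then costs $\Omega(\epsilon^{-1}\log m)$, which suffices because $kL_1=O(1)$. ∎

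### 5.4 The Number of Bits

To obtain the factor $\Gamma$, we drive many cells concurrently, so that one query depends on many of them.

Say that two variables *conflict* if a directed path of length one or two joins them. Each variable conflicts with at most $d+d^2$ earlier ones. Greedy coloring therefore partitions the variables into $\chi=(d+1)^2$ conflict-free sets.

Fix such a set $S$. Call its members *active*, their parents *context* variables, and all other variables *idle*. A context variable is not active and has no active parent. The stream begins with the following fixed observations:

- one copy of $y_c$ for each cell $c$ such that $y_c$ is zero on all idle variables;
- $G_0$ copies of $y_{(i,a,u)}$ for each active $i$, each $a\ne0$ and each $u$;
- $\lceil m^{7/8}\rceil$ copies of $y_{(i,0,u)}$ for each active $i$ and each $u$.

After that, we drive only cells $(i,a,u)$ with $i\in S$ and $a\ne0$. Each starts with a count in $[G_0,G_0+N]\subseteq[G_0,2G_0]$, and no step of another cell increments it. The stream has at most $11Nm^{7/8}\le m$ observations.

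**Lemma 8.** Fix a time at the end of a step, and an assignment $x$ that is zero on the idle variables. There is a number $C$, independent of $Z$, such that

$$\ln\hat P(x)-\sum_{i\in S:\,x_i\ne0}\ln F_{(i,x_i,u_i)}\in[C,C+\epsilon].$$

*Proof.* The first group of fixed observations makes every cell of $x$ nonempty. Idle variables are always $0$, so each contributes the factor $1$. The bits affect only values of active variables. Hence they affect neither the tables of context variables nor the row sums of active tables.

It remains to consider the counts $F_{(i,0,u_i)}$ for active $i$ with $x_i=0$. Each is at least $m^{7/8}$, and varies with $Z$ by at most $8Nm^{3/4}$. The sum of their logarithms therefore varies by at most $8nNm^{-1/8}\le\epsilon$. ∎

**Theorem 3.** Let $n^*=(\Gamma/w)^{2/3}\ge1$. Under (5), for every network, an algorithm that $(\epsilon,\delta)$-tracks the MLE sends

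$$\Omega\Big(\frac{\Gamma}{(d+1)^4}\cdot\frac{\sqrt{k\min(L,kn^*)}}{\epsilon}\cdot\log m\Big)\text{ bits}.$$

*Proof.* Choose $S$ with $W=\sum_{i\in S}w_i^{2/3}\ge\Gamma^{2/3}/\chi$. For $i\in S$, put

$$\pi_i=\frac{w_i^{2/3}}W,\qquad\ell=\min\Big(L,\frac k{400^2\max_{i'}\pi_{i'}}\Big),\qquad\beta_i=\epsilon\sqrt{\frac{\pi_i}{k\ell}}.$$

Since $\max_i\pi_i\le\chi/n^*$, it suffices to prove the bound $\Omega(W^{3/2}\sqrt{k\ell}\,\epsilon^{-1}\log m)$. If $\ell<\ln4$, then $k=O(1)$ and $\max_i\pi_i=\Omega(1)$. In that case $W^{3/2}=O(N)$, and Theorem 2 gives the bound. So assume $\ell\ge\ln4$.

Drive every cell $(i,a,u)$ with $i\in S$ and $a\ne0$ at rate $\beta_i$, and let $T_i$ be its number of steps. Give its $t$th step the interval $[(t-1)/T_i,\,t/T_i)$. Steps *arrive* in order of left endpoints. In the definition of $\kappa$, they are *ordered* by right endpoints. Ties are broken arbitrarily.

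Table $i$ has $M_i=(J_i-1)K_iT_i$ steps. Since $w_i=(\pi_iW)^{3/2}$,

$$kM_i=\Theta\Big(\frac{w_i\log m}{\beta_i}\Big)=\Theta\Big(\pi_iW^{3/2}\frac{\sqrt{k\ell}}\epsilon\log m\Big).\tag{7}$$

In particular, $\pi_i/M_i=O(1/M)$.

Choose, independently and uniformly, a point $\tau\in[0,1)$, a value for each context variable, and a nonzero value for each active variable. The values select one driven cell in each active table. Let $A$ consist of the steps of these cells whose intervals contain $\tau$. Let $\mathcal R$ consist of all steps with right endpoint at most $\tau$.

Consider the time at which exactly the steps with left endpoint at most $\tau$ have arrived. The steps in $A$ are then the latest steps of their cells. For $A'\subseteq A$, query the assignment that takes the chosen values on the context variables and on the active variables of $A'$, and is $0$ elsewhere. By Lemma 8, the answer gives $\sum_{\alpha\in A'}\ln F_\alpha$ within $2\epsilon$, with probability at least $1-\delta$. So Lemma 7 applies, whatever the choices were.

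Each step of table $i$ belongs to $A$ with probability $1/M_i$. Averaging the conclusion of Lemma 7 gives

$$10^{-7}\le\sum_{i\in S}\frac{\pi_i}{M_i}\sum_{\alpha\text{ in table }i}\kappa_\alpha=O\Big(\frac1M\sum_\alpha\kappa_\alpha\Big).$$

Lemma 5 and (7) complete the proof. ∎

## 6. Special Cases and Extensions

### 6.1 Messages of Bounded Length

Suppose a message may hold at most $b$ bits. We make the messages of Batched self-delimiting and split them into pieces. For $k\le1/\epsilon^2$, this uses

$$O\Big(\Big(N\sqrt{L_1}+\frac{\Gamma\log w}b\sqrt{L_2}\Big)\frac{\sqrt k}\epsilon\log m\Big)$$

messages. With $b=\Theta(\log m)$, as in [1], the number is $O\big((N\log m+\Gamma\log w)\sqrt{kL}/\epsilon\big)$.

Now suppose $w=O(1)$. This covers trees, Naïve Bayes and all other networks of bounded in-degree over bounded domains. Then $N$ and $n^*$ are $\Theta(n)$, and $\Gamma=\Theta(n^{3/2})$. Theorems 1–3 give the cost for every message length.

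**Corollary 1.** Assume (5) and $w=O(1)$. For every $b\ge1$ and $\delta\le1/4$, the number of messages of at most $b$ bits needed to $(\epsilon,\delta)$-track the MLE is

$$\Theta\Big(\Big(n\sqrt{\min(L,k)}+\frac{n^{3/2}}b\sqrt{\min(L,kn)}\Big)\frac{\sqrt k}\epsilon\log m\Big).$$

### 6.2 All Assignments at Once

Run Batched with failure probability $\delta/\prod_iJ_i$. By a union bound, it tracks the MLE simultaneously, at the cost in Theorem 1 with $L$ replaced by $L+\sum_i\ln J_i$. All marginals are then accurate within $e^{\pm\epsilon}$, and all conditional probabilities within $e^{\pm2\epsilon}$. For bounded tables, the extra bits are necessary.

**Theorem 4.** Assume (5), $w=O(1)$ and constant $\delta\le1/4$. Tracking the MLE simultaneously takes $\Theta(n^2\sqrt k\,\epsilon^{-1}\log m)$ bits.

*Proof.* The upper bound was just given. For the lower bound, we may assume $\delta\le10^{-3}$, by taking the median answer of a constant number of independent copies. Choose a conflict-free set $S$ of size $n'\ge n/\chi$. If $n'<1024$, Theorem 2 suffices.

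Otherwise, use the fixed observations of Section 5.4. For each $i\in S$, drive only the cell $(i,1,\mathbf 0)$, at rate $\beta=1024\epsilon/(n'\sqrt k)$. The steps arrive and are ordered in $T$ rounds, with one step per cell in each round. Since $kM=kn'T=\Omega(n^2\sqrt k\,\epsilon^{-1}\log m)$, Lemma 5 finishes the proof if the average of $\kappa_\alpha$ exceeds $1/4$.

Suppose it does not. Then some round $A$ has average at most $1/4$. Let $V$ consist of $\omega$, $\Pi$ and the bits of earlier rounds. Let $Z'$ be a conditionally independent copy of $Z$ given $V$. For $\alpha\in A$, put

$$D_\alpha=\frac12\sum_j(Z_{j\alpha}-Z'_{j\alpha}).$$

Given $V$, this is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Hence

$$k(1-\kappa_\alpha)/2\le\mathbb ED_\alpha^2\le k,\qquad\mathbb ED_\alpha^4\le3k^2.$$

For uniformly random $\alpha\in A$, Hölder's inequality gives $\mathbb E|D_\alpha|\ge(3k/8)^{3/2}/(3k^2)^{1/2}\ge\sqrt k/8$. So $Y=\sum_{\alpha\in A}|D_\alpha|$ satisfies $\mathbb EY\ge n'\sqrt k/8$ and $\mathbb EY^2\le n'^2k$. By Fact 2, $Y\ge n'\sqrt k/16$ with probability at least $1/256$.

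When this happens, the $D_\alpha$ of one sign account for at least half of $Y$. Let $x$ be $1$ on the corresponding active variables and $0$ elsewhere. By (6) and Lemma 8, the values of $\ln\hat P(x)$ at the end of round $A$, under $Z$ and under $Z'$, differ by at least

$$\frac\beta8\cdot\frac{n'\sqrt k}{32}-\epsilon=3\epsilon.$$

The two runs have the same transcript, and so the same answers. At least one of them therefore violates the simultaneous guarantee. Since $(\omega,Z')$ has the same law as $(\omega,Z)$, this gives $2\delta\ge1/256$, a contradiction. ∎

Taking $m$ polynomial in $n$ shows that no algorithm with messages of $O(\log m)$ bits achieves (1) under the simultaneous guarantee. The bound of [1] must therefore be read as a guarantee for each query.

## 7. Conclusion

We gave an algorithm that maintains the MLE of any Bayesian network over a distributed stream. Under (5), it uses an optimal number of messages. For bounded tables it also uses an optimal number of bits, and hence is optimal for every limit on message length. Our results are theoretical, and we have not optimized the constants.

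Three questions remain open: (1) the exact bit cost for large tables, where our bounds differ by $O((d+1)^4\log w)$ when $L\le kn^*$ and can differ by more for smaller $\delta$; (2) the optimal cost when $k>1/\epsilon^2$; and (3) the cost when the stream may depend on earlier answers.
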